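\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\cto}{c_{\textup{trade-off}}}
\newcommand{\crate}{c_{\mathrm{rate}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{assn}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rmrk}{Remark}

\begin{document}

\begin{frontmatter}
\title{Neuro-Tron Under a Data-Poisoning Attack: A Short Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
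Karmakar, Mukherjee and Papamarkou showed that the mini-batched Neuro-Tron algorithm approximately recovers the filter of a depth-2 network while an adversary adds bounded distortions to the training outputs. We give a self-contained proof of their theorem in about a page. Pairing a mini-batch with its reflection through the origin controls both the direction and the size of the uncorrupted update. The attack is then handled by one deterministic inequality. A single argument covers the corrupted and the uncorrupted case, with the original learning rates and the original trade-off between accuracy, confidence and attack size. It also yields a slightly stronger bound on the number of iterations. We correct one misprint in the original statement and make one convention explicit, and we show by example that both steps are necessary.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Since the work of Szegedy et al.~\cite{szegedy}, neural networks have been known to be sensitive to small adversarial changes of their test inputs. A data-poisoning adversary acts earlier, on the training data. Provable defenses against such an adversary have been obtained for shallow networks, both in classification~\cite{wang} and in regression~\cite{km,kmp}.

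This paper concerns the regression guarantee of Karmakar, Mukherjee and Papamarkou~\cite[Theorem 1]{kmp}. It applies to single-filter networks of any finite width, to any mini-batch size, and to symmetric input distributions with four moments. Its statement has many constants, and its proof is spread over four appendices. We show that the batch-dependent constants are second moments of just two scalar averages, and that working with these averages from the start leads to a short proof.

\subsection{Related work}

Neuro-Tron descends from the GLM-tron of Kakade et al.~\cite{kakade} and the Convotron of Goel, Klivans and Meka~\cite{gkm}. The analysis of Convotron is short, but it treats one sample per step and conditionally centered noise. The fact that symmetry of the inputs makes the mean update linear is due to~\cite[Lemma 1]{gkm}, and we rederive it below. Symmetry has also been used for second-order quantities. Lemma 2 of~\cite{gkm} gains a factor $(1+\alpha)/2$ in a bound on the risk, and Wu et al.~\cite[Lemma 4.3]{wu} use symmetry to compare GLM-tron on a single ReLU with stochastic gradient descent for linear regression. Our reflection step is a sample-by-sample form of these ideas.

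For bounded output poisoning, Karmakar and Mukherjee~\cite{km} analyze a different update for a single gate. For the multi-gate theorem we know of no argument other than that of~\cite{kmp}. General analyses of biased stochastic gradients, such as that of Ajalloeian and Stich~\cite{as}, also give geometric convergence to an error floor. They take bounds on the bias and the noise as hypotheses, and here such bounds are what has to be proved.

Our outer framework is the standard one of~\cite{gkm,kmp}: bound the mean squared error after one step, iterate, and apply Markov's inequality. The use of the AM--GM inequality to separate the attack from the current error is taken from~\cite{kmp}.

\subsection{Summary of results and outline}

The proof in~\cite{kmp} rests on two lemmas about the network. It estimates an inner product, the diagonal part of a double sum over the batch, and the off-diagonal part, and it splits each of these into clean and corrupted contributions. It then separates two cases and finishes with a recursion lemma that has two auxiliary claims. Our proof is simpler in three ways.

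Firstly, one observation about reflection replaces both network lemmas. It also halves the bound on the second moment of the clean update. Secondly, the attack is removed once, for the whole batch and before any expectation is taken, so no double sum of updates is expanded. Thirdly, the hypothesis on the learning rate becomes the required bound on the error floor after one multiplication. Neither the recursion lemma nor a second case is needed.

\paragraph{Outline of the paper}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:thm} states the theorem and compares it with the version printed in~\cite{kmp}, and Section~\ref{sec:conc} concludes. The complete proof is in \ref{app:thm} and \ref{app:step}.

\section{Mathematical setup}\label{sec:setup}

The model is that of~\cite{kmp}. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix.

\begin{dfn}[Single-filter networks]
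Fix $\A_1,\dots,\A_k\in\R^{r\times n}$ and $\alpha\ge0$. Let $\sigma(u)=u$ for $u\ge0$ and $\sigma(u)=\alpha u$ for $u<0$. The network with filter $\w\in\R^r$ is
\[
f_{\w}(\x)=\frac1k\sum_{j=1}^k\sigma(\w^\top\A_j\x),\qquad \x\in\R^n .
\]
\end{dfn}

The true outputs are $f_{\w^*}(\x)$ for an unknown filter $\w^*$. The input distribution $\mathcal D$ satisfies two conditions.

\begin{assn}[Symmetry]\label{a:sym}
If $\x\sim\mathcal D$, then $-\x\sim\mathcal D$.
\end{assn}

\begin{assn}[Moments]\label{a:mom}
The moments $\m_i:=\E\norm{\x}^i$ are finite for $1\le i\le4$.
\end{assn}

Each input $\x$ comes with a coin $a\in\{0,1\}$ that allows an attack with probability $\Pr(a=1\mid\x)=\beta(\x)$. We put $\beta_i:=\E[\beta(\x)\norm{\x}^i]$. The distortions in Algorithm~\ref{alg} may be random, and may depend on the past and on the entire current batch.

\begin{algorithm}[ht]
\caption{Neuro-Tron~\cite{kmp}}\label{alg}
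\begin{algorithmic}[1]
\STATE \textbf{Input:} $\M\in\R^{r\times n}$, initial filter $\w^{(1)}$, batch size $b$, learning rate $\eta$
\FOR{$t=1,2,\dots$}
\STATE Draw i.i.d.\ pairs $(\x_1,a_1),\dots,(\x_b,a_b)$, independently of the past
\STATE The adversary picks $\xi_1,\dots,\xi_b\in[-\theta,\theta]$ and reveals $v_i=f_{\w^*}(\x_i)+a_i\xi_i$
\STATE $\w^{(t+1)}=\w^{(t)}+\frac{\eta}{b}\sum_{i=1}^b\big(v_i-f_{\w^{(t)}}(\x_i)\big)\M\x_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\bar\A:=\frac1k\sum_j\A_j$ and $\Sigma:=\E[\x\x^\top]$, let
\begin{gather*}
\lambda_1:=\min_{\norm{\e}=1}\e^\top\bar\A\Sigma\M^\top\e,\qquad
\lambda_2:=\norm{\M},\qquad
\lambda_3:=\frac1k\sum_{j=1}^k\norm{\A_j}^2,\\
L:=(1+\alpha)\sqrt{\lambda_3},\qquad
\mu:=\frac{(1+\alpha)\lambda_1}{\lambda_2}-\beta_1 .
\end{gather*}
We always assume $\lambda_1>0$, which forces $\lambda_2,L,\m_2>0$. The two batch averages that drive the proof are
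\[
U:=\frac1b\sum_{i=1}^b\norm{\x_i}^2,\qquad V:=\frac1b\sum_{i=1}^b a_i\norm{\x_i}.
\]
Note that $\E V=\beta_1$. The averages $\bar X,\bar Y$ of $b$ independent copies of a pair $(X,Y)$ satisfy $\E[\bar X\bar Y]=(1-\frac1b)\,\E X\,\E Y+\frac1b\E[XY]$. So the two long expressions in the theorem of~\cite{kmp} are
\begin{align*}
K&:=L^2\,\E[U(U+V)]=(1+\alpha)^2\lambda_3\Big((\beta_1\m_2+\m_2^2)\big(1-\tfrac1b\big)+\tfrac{\beta_3+\m_4}{b}\Big),\\
N&:=\E[V(U+V)]=(\beta_1^2+\beta_1\m_2)\big(1-\tfrac1b\big)+\tfrac{\beta_2+\beta_3}{b}.
\end{align*}
Finally, for a learning rate $\eta>0$ we put
\begin{equation}\label{eq:const}
h:=\eta\lambda_2,\qquad s:=\tfrac12h^2L^2\,\E[U^2],\qquad
\rho:=h\mu-h^2K+s,\qquad \nu:=\theta^2(h\beta_1+h^2N).
\end{equation}

\section{Probabilistic performance bounds}\label{sec:thm}

\subsection{The main theorem}

\begin{thm}[Accuracy, confidence and attack size]\label{main}
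Let Assumptions~\ref{a:sym} and~\ref{a:mom} hold, and let $\lambda_1>0$ and $\epsilon,\delta>0$. Run Algorithm~\ref{alg} with $\eta=\mu/(\gamma\lambda_2K)$ in either of the following cases.
\begin{enumerate}
\item $\theta=0$ and $\gamma>1$. The coins then have no effect and we take $\beta\equiv0$, so that
\[
\eta=\frac{\lambda_1}{\gamma(1+\alpha)\lambda_2^2\lambda_3\big(\m_4/b+\m_2^2(1-1/b)\big)} .
\]
\item $\cto:=\mu/\beta_1>0$, $\ 0<\theta<\theta_*$ where $\theta_*^2=\epsilon^2\delta\,\cto$, and
\[
\gamma>C_2:=\frac{\epsilon^2\delta+\theta^2N/K}{\epsilon^2\delta-\theta^2/\cto}.
\]
\end{enumerate}
Then $\norm{\w^{(T)}-\w^*}\le\epsilon$ with probability at least $1-\delta$ for each positive integer
\begin{equation}\label{eq:T}
T\ge1+\frac1\rho\log\frac{\norm{\w^{(1)}-\w^*}^2}{\epsilon^2\delta-\nu/\rho}.
\end{equation}
Here $\rho>0$ and $\epsilon^2\delta-\nu/\rho\ge(s/\rho)\,\epsilon^2\delta>0$. In particular, in both cases
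\begin{equation}\label{eq:O}
T=\mathcal O\left(\log\frac{\norm{\w^{(1)}-\w^*}^2}{\epsilon^2\delta}\right)
\end{equation}
iterations suffice, with implied constants that depend only on $\gamma$, $b$, $\alpha$ and the $\lambda_i,\m_i,\beta_i$.
\end{thm}

\begin{rmrk}\label{rem}
We compare this with~\cite[Theorem 1]{kmp}.
\begin{enumerate}
\item The learning rates and the trade-off $\theta_*^2=\epsilon^2\delta\,\cto$ are the same. The additional hypotheses made there, $\gamma>\mu^2/K$ and $\epsilon^2\delta<\norm{\w^{(1)}-\w^*}^2$, are not used. The implied constants depend on $\gamma$ there too, as they must, since $\eta\to0$ as $\gamma\to\infty$.

\item In Case 2, the iteration bound of~\cite{kmp} is~\eqref{eq:O} with the smaller denominator $\epsilon^2\delta-\theta^2/\crate$. The proof given there leads to $\crate=(\gamma-1)/(N/K+\gamma/\cto)$, while the statement prints the value of $N/K$ for $b=1$ and $\beta\equiv1$. Bound~\eqref{eq:O} implies either version whenever its logarithm is defined. Nothing is lost in the implied constant, because the recursion in~\cite{kmp} is that of Lemma~\ref{lem} with the smaller rate $\rho-s$ in place of $\rho$.

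\item Two points of the printed statement have to be read as the proof in~\cite{kmp} reads them. The number $\lambda_1$ is written there as $\lambda_{\min}(\bar\A\Sigma\M^\top)$ and is used as the minimum of the quadratic form; the two agree when the matrix is symmetric. Also, the printed $C_2$ omits the outer parentheses in $K$. If $L\ge1$, as for a single ReLU gate or a convolutional network, this omission can only increase $C_2$, so Theorem~\ref{main} covers that formula as well. Section~\ref{sec:ex} shows that, in general, each literal reading is false.

\item The proof uses only that $\sigma$ is nondecreasing and that $\sigma(u)-\sigma(-u)=(1+\alpha)u$. It therefore also applies to the softplus activation $\log(1+e^u)$, with $\alpha=0$.
\end{enumerate}
\end{rmrk}

\subsection{Sketch of the proof of the main theorem}

One iteration adds a clean update $\p$ and a distortion $\z$ to the error $\e$. Negating all inputs gives a clean update $\p'$ with the same law as $\p$. The sum $\p+\p'$ is linear in $\e$, and $\norm{\p}+\norm{\p'}\le hLU\norm{\e}$. Averaging over the pair therefore bounds $\E\norm{\e+\p}^2$. The distortion has norm at most $hV\theta$, whatever the adversary does. Together these facts show that one step turns a squared error $\norm{\e}^2$ into at most $(1-\rho)\norm{\e}^2+\nu$ on average. The hypothesis on $\gamma$ says precisely that $\nu<(\rho-s)\epsilon^2\delta$.

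\subsection{Necessity of the two readings in Remark~\ref{rem}}\label{sec:ex}

The following examples play no part in the proof. Both have $k=1$ and $\alpha=0$.

\paragraph{The meaning of $\lambda_1$}
Let $\x$ be uniform on $\{\pm2\}^2$, and let $\M=\mathrm I$, $\beta\equiv1$ and $\A_1=\left(\begin{smallmatrix}1&R\\0&1\end{smallmatrix}\right)$. Both eigenvalues of $\bar\A\Sigma\M^\top$ equal $4$. Taking $\lambda_1=4$ would give $\cto=\sqrt2-1$, and hence, for fixed $\theta_*$ and $\delta=1/3$, an accuracy $\epsilon$ independent of $R$. But the outputs of the filters $\mathbf 0$ and $\frac\theta2(1,-R)^\top$ differ by at most $\theta$, so under either filter the adversary can always reply $0$. For $R>4\epsilon/\theta$ these filters are more than $2\epsilon$ apart, and no estimate is within $\epsilon$ of each with probability $2/3$.

\paragraph{The parentheses in $C_2$}
Let $n=r=b=1$ and let $\x$ be uniform on $\{\pm1\}$. Take $\M=1$, a constant attack probability $\beta=10^{-4}$ and $\A_1=2\beta$, so that $\cto=1$. Let $\theta=1$, $\epsilon=800$ and $\delta=2/\epsilon^2$, and start farther than $\epsilon$ from $\w^*$. The printed $C_2$ equals $2+2\beta/(1+\beta)$, and $\mu^2/K<1$. So $\gamma=3$ would be allowed, giving $\eta=1/(12\beta(1+\beta))>\epsilon$. Let the distortions be independent fair signs. In an attacked step the two signs lead to points $2\eta$ apart, at least one of which has error greater than $\epsilon$. Every iterate therefore fails with probability at least $\beta/2>\delta$.

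\section{Conclusion}\label{sec:conc}

The guarantee for Neuro-Tron follows from a reflection of the batch and a deterministic bound on the attack. The batch size enters only through the second moments of $U$ and $V$, and the fourth moment of the input is needed only to make $\E[U^2]$ finite. An extension to heavier tails, which is asked for in~\cite{kmp}, would have to avoid that term.

\appendix

\section{Proof of Theorem~\ref{main}}\label{app:thm}

\begin{proof}
Put $\tau:=\epsilon^2\delta$ and $\Delta_t:=\E\norm{\w^{(t)}-\w^*}^2$. In both cases $\mu>0$, and the hypothesis on $\gamma$ reads
\[
\gamma\,(\tau-\theta^2\beta_1/\mu)>\tau+\theta^2N/K .
\]
Multiplying by $h\mu/\gamma=h^2K$ gives $\nu<(h\mu-h^2K)\tau=(\rho-s)\tau$. Hence $\rho>s>0$ and $\tau-\nu/\rho>(s/\rho)\tau$.

Lemma~\ref{lem} below, applied conditionally on the past, gives $\Delta_{t+1}\le(1-\rho)\Delta_t+\nu$ with $1-\rho\ge0$. Thus
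\[
\Delta_T\le e^{-\rho(T-1)}\Delta_1+\nu/\rho,
\]
which is at most $\tau$ under~\eqref{eq:T}. By Markov's inequality, $\Pr(\norm{\w^{(T)}-\w^*}>\epsilon)\le\tau/\epsilon^2=\delta$.
\end{proof}

\section{The one-step bound needed in \ref{app:thm}}\label{app:step}

\begin{lemma}\label{lem}
Let Assumptions~\ref{a:sym} and~\ref{a:mom} hold. Perform one iteration of Algorithm~\ref{alg}, with any $\eta>0$, from a fixed filter $\w=\w^*+\e$, and call the result $\w^*+\e^+$. Then, in the notation~\eqref{eq:const},
\[
\E\norm{\e^+}^2\le(1-\rho)\norm{\e}^2+\nu,\qquad\text{and}\qquad\rho\le1 .
\]
\end{lemma}

\begin{proof}
Let $d:=f_{\w^*}-f_{\w}$. Then $\e^+=\e+\p+\z$, where
\[
\p:=\frac\eta b\sum_{i=1}^b d(\x_i)\M\x_i,\qquad
\z:=\frac\eta b\sum_{i=1}^b a_i\xi_i\M\x_i .
\]
Let $\p'$ be obtained from $\p$ by replacing every $\x_i$ with $-\x_i$. By Assumption~\ref{a:sym}, it has the same law as $\p$.

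\medskip\noindent\textbf{The clean update.}
Since $\sigma(u)-\sigma(-u)=(1+\alpha)u$, the numbers $\sigma(u)-\sigma(u')$ and $\sigma(-u')-\sigma(-u)$ add up to $(1+\alpha)(u-u')$. Since $\sigma$ is nondecreasing, they cannot have opposite signs, so their absolute values add up to $(1+\alpha)|u-u'|$. Take $u=\w^{*\top}\A_j\x$ and $u'=\w^\top\A_j\x$, average over $j$, and use $\frac1k\sum_j\norm{\A_j}\le\sqrt{\lambda_3}$. This gives
\[
d(\x)-d(-\x)=-(1+\alpha)\,\e^\top\bar\A\x,\qquad
|d(\x)|+|d(-\x)|\le L\norm{\e}\norm{\x}.
\]
These two relations imply, respectively,
\[
\E\langle\e,\p+\p'\rangle=-\eta(1+\alpha)\,\e^\top\bar\A\Sigma\M^\top\e\le-h(\mu+\beta_1)\norm{\e}^2,
\qquad
\norm{\p}+\norm{\p'}\le hLU\norm{\e}.
\]
Averaging over $\p$ and $\p'$, we obtain
\begin{equation}\label{eq:clean}
\E\norm{\e+\p}^2=\norm{\e}^2+\E\langle\e,\p+\p'\rangle+\tfrac12\E\big[\norm{\p}^2+\norm{\p'}^2\big]
\le(1-h\mu-h\beta_1+s)\norm{\e}^2 .
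\end{equation}

\medskip\noindent\textbf{The attack.}
For every batch and every choice of distortions, $\norm{\z}\le hV\theta$ and $\norm{\e+\p}\le(1+hLU)\norm{\e}$. By the triangle inequality and then AM--GM,
\begin{align*}
\norm{\e^+}^2-\norm{\e+\p}^2
&\le2hV\theta\,(1+hLU)\norm{\e}+h^2V^2\theta^2\\
&\le hV\big(\norm{\e}^2+\theta^2\big)+h^2UV\big(L^2\norm{\e}^2+\theta^2\big)+h^2V^2\theta^2 .
\end{align*}
Since $\E V=\beta_1$, $\ h^2L^2\E[UV]=h^2K-2s$ and $\E[UV+V^2]=N$, the last line has mean $(h\beta_1+h^2K-2s)\norm{\e}^2+\nu$. Adding~\eqref{eq:clean} proves the first claim.

The number $\rho$ depends on neither $\theta$ nor $\e$. Taking $\theta=0$ and $\norm{\e}=1$ in the first claim gives $0\le1-\rho$.
\end{proof}

\end{document}
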